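\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{them}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Steepest Descent for Essentially Smooth Convex Functions:\\
Convergence, Failure and the Shape of the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and He proved that steepest descent with exact line search minimizes an extended-valued differentiable convex function on $\R^m$ if the initial level set is bounded and lies in the interior of the domain. We ask whether the interior condition can be dropped for essentially smooth convex functions with bounded level sets. It can be dropped in the plane, and in every dimension if the closure of the domain is smooth, strictly convex or a cone. It cannot be dropped on cubes or regular simplices of dimension at least three, or on $\ell^1$ balls of dimension at least four, and these dimensions are sharp. On each of these sets we construct a continuous Legendre function for which the method, from a suitable starting point, has no stationary cluster point. For three-dimensional polytopes with no right dihedral angle and no parallel edges in a facet, we determine exactly which sets containing no vertex are cluster sets of failing runs.
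\end{abstract}

\section{Introduction}

The steepest descent method of Cauchy minimizes a function by successive line searches along the negative gradient. For a continuously differentiable function with bounded level sets, all its cluster points are stationary. Wei and He \cite{WH} formulated the method with proximal subgradients, so that it applies to functions taking the value $+\infty$. Their last theorem concerns a differentiable convex function $f$ on $\R^m$. It needs no Lipschitz condition, but it requires the level set $\Omega=\{x: f(x)\le f(x_0)\}$ to be bounded and to satisfy
\begin{equation}\label{int}
\Omega\subset\inte(\dom f).
\end{equation}

Condition \eqref{int} holds for logarithmic barriers. It can fail for functions built from terms such as $s\log s$ or $-\sqrt s$, which stay finite at the boundary while their slope becomes infinite. Functions of both kinds are essentially smooth, that is, they have at most one subgradient at each point. For such functions the iterates remain in the interior of the domain, and near the boundary the negative gradient points inward. One may therefore expect \eqref{int} to be superfluous. We show that this depends on the shape of the domain. For essentially smooth convex functions with bounded level sets and the Euclidean inner product, the answer on the standard domains is as follows.

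\begin{center}
\begin{tabular}{l|l}
Closure of $\dom f$, of dimension $m$ & Does $f(x_n)\to\min f$ always hold?\\ \hline
Cone, such as the orthant or the semidefinite cone & yes, for all $m$\\
$\ell^p$ ball with $1<p<\infty$ & yes, for all $m$\\
Cube or probability simplex & if and only if $m\le2$\\
$\ell^1$ ball & if and only if $m\le3$
\end{tabular}
\end{center}

The counterexamples are continuous on the closed domain, and $C^\infty$ with positive definite Hessian in its interior. If strict convexity is given up, failure can be made to occur from an open set of starting points. In dimension three we trace the failure to certain closed polygons on the boundary of a polytope, which we call belts.

The closest earlier examples are those of Gonzaga \cite{G} and of Bolte and Pauwels \cite{BP}. They gave differentiable convex functions on the plane for which the iterates do not converge, although the values do converge to the minimum. Our example on the cube borrows the idea of a spiral with four cluster points. Wolfe's convex example \cite{W} does miss the minimum, by converging to a kink. Thompson \cite{T} made conjugate descent methods converge to a point of infinite gradient. We prove that steepest descent cannot converge to a wrong point in our setting, so a counterexample has to keep taking long steps. In this respect ours resemble Powell's nonconvex example for coordinate descent \cite{P}. We know of no earlier example in which steepest descent fails to minimize an essentially smooth convex function on $\R^m$ with bounded level sets.

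Section 2 fixes the setting and recalls the theorem of Wei and He. Section 3 contains the convergence theorem, the counterexamples and the results on belts. Section 4 states what remains open.

\section{Preliminaries}

Throughout, $\R^m$ carries the Euclidean inner product. We write $\inte D$ and $\bd D$ for the interior and the boundary of a set $D$, and $d(x,D)$ for the distance from $x$ to $D$. If $D$ is closed and convex and $p\in D$, a vector $u$ is an \emph{inward normal} at $p$ if $\ip{u}{x-p}\ge0$ for all $x\in D$. Polytopes are compact and have nonempty interior. The probability simplex of dimension $m$ is regarded as a subset of its affine hull in $\R^{m+1}$.

Let $f:\R^m\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $D$ be the closure of $\dom f$. The proximal and limiting subdifferentials of $f$ both equal the convex subdifferential $\partial f$. The function $f$ is \emph{essentially smooth} if $\inte D\ne\emptyset$, $f$ is differentiable on $\inte D$, and $\|\nabla f(z_k)\|\to\infty$ whenever $z_k\in\inte D$ converges to a point of $\bd D$. It is a \emph{Legendre function} if it is also strictly convex on $\inte D$.

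By \cite[Theorem 26.1]{R}, $f$ is essentially smooth if and only if $\partial f(x)$ never has more than one element, and in that case $\partial f$ is empty on $\bd D$. The gradient is then continuous on $\inte D$, and \cite[Theorem 23.3]{R} gives
\begin{equation}\label{slope}
\lim_{t\downarrow0}\frac{f(z+t(y-z))-f(z)}{t}=-\infty
\qquad\forall z\in\bd D\cap\dom f,\ \forall y\in\inte D.
\end{equation}
For an essentially smooth $f$, the algorithm of \cite{WH} takes the following form.

\medskip
\noindent{\bf Algorithm SDM.} {\it Start from $x_0\in\inte D$. For $n=0,1,\dots$, stop if $\nabla f(x_n)=0$. Otherwise put
\[
u_n:=-\frac{\nabla f(x_n)}{\|\nabla f(x_n)\|},\qquad x_{n+1}:=x_n+t_nu_n,
\]
where $t_n$ is any minimizer of $t\mapsto f(x_n+tu_n)$ over $t\ge0$.}
\medskip

We always assume that $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded, and we call $\{x_n\}$ a \emph{run}. Since $\Omega$ is compact, $t_n$ exists. Moreover $f(x_{n+1})<f(x_n)$, and $x_{n+1}\in\inte D$ by \eqref{slope}. Thus the algorithm is well defined, and consecutive directions satisfy $\ip{u_n}{u_{n+1}}=0$.

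The result that we examine is \cite[Theorem 3.4]{WH}.

\begin{them}[Wei and He]\label{WHthm}
Let $f:\R^m\to\R\cup\{+\infty\}$ be lower semicontinuous, convex, G\^ateaux differentiable and bounded below, and let $x_0\in\dom f$. If $\Omega$ is bounded and \eqref{int} holds, then some subsequence of the run converges to a minimizer of $f$.
\end{them}

Its proof uses differentiability only at interior points of the domain, so it applies to every essentially smooth function that satisfies the two conditions on $\Omega$.

\section{Steepest Descent without the Interior Condition}

We first describe the geometry of a run that misses the minimum and deduce a convergence theorem. We then construct such runs.

\begin{defi}
A run \emph{fails} if it is infinite and $\lim f(x_n)>\min f$. A closed convex set $D$ with nonempty interior is \emph{safe} if no run fails for any essentially smooth convex function with bounded level sets whose domain has closure $D$.
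\end{defi}

If an infinite run does not fail, then all its cluster points are minimizers, by lower semicontinuity. Hence \eqref{int} can be dropped from Theorem \ref{WHthm} for essentially smooth functions on a safe set. Safety is invariant under similarities.

\begin{pro}\label{structure}
Let $\{x_n\}$ be a failing run of an essentially smooth convex function $f$, with $\Omega$ bounded. Let $\Gamma$ be its set of cluster points, and put
\[
f_\infty:=\lim f(x_n),\qquad C:=\{x:f(x)\le f_\infty\},\qquad \ell_n(x):=\ip{u_n}{x-x_n}.
\]
\begin{enumerate}
\item[\rm(i)] $\Gamma\subset C\cap\bd D$. Moreover $\ell_n>0$ on $C$, $\ell_{n+1}(x_n)=0$, and every subsequential limit of $\{\ell_n\}$ is nonnegative on $D$.
\item[\rm(ii)] If $(x_n,x_{n+1})\to(p,q)$ along a subsequence, then $[p,q]\subset\bd D$.
\item[\rm(iii)] The step lengths $t_n$ do not tend to zero. In particular, the run does not converge.
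\item[\rm(iv)] Let $(x_n,u_n,u_{n+1})\to(p,u,u')$ along a subsequence. Then $u$ and $u'$ are orthonormal inward normals at $p$. If $z_n\in C$ and $z_n-p$ is orthogonal to $u$ and $u'$, then every cluster point of $(x_n-z_n)/\|x_n-z_n\|$ along this subsequence is orthogonal to $u$ and $u'$.
\end{enumerate}
\end{pro}

\begin{proof}
(i) Lower semicontinuity gives $\Gamma\subset C$. Suppose that a subsequence converges to $p\in\inte D$. Then $f(p)=f_\infty>\min f$, so $\nabla f(p)\neq0$. For a small fixed $s>0$ we obtain, along the subsequence,
\[
f(x_{n+1})\le f(x_n-s\nabla f(x_n))\to f(p-s\nabla f(p))<f_\infty,
\]
which is impossible. Hence $\Gamma\subset\bd D$ and $\|\nabla f(x_n)\|\to\infty$. By convexity,
\[
\ell_n(x)\ge\frac{f(x_n)-f(x)}{\|\nabla f(x_n)\|}.
\]
The right side is positive on $C$ and tends to zero at each point of $\dom f$. Finally, $\ell_{n+1}(x_n)=0$ because $\ip{u_n}{u_{n+1}}=0$.

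(ii) Otherwise the open segment between $p$ and $q$ lies in $\inte D$. On $[x_n,x_{n+1}]$ the values of $f$ lie between $f(x_{n+1})$ and $f(x_n)$. So $f=f_\infty$ on the open segment, and also at $p$ by \cite[Corollary 7.5.1]{R}. This contradicts \eqref{slope}.

(iii) A minimizer $z$ of $f$ lies in $\inte D$, so $C$ contains a closed ball of some radius $r>0$ about $z$. By (i), $\ell_n(z)\ge r$. As in the quasi-Fej\'er argument of \cite{BGIS}, we expand
\[
\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2rt_n+t_n^2.
\]
If $t_n\to0$, it follows that $\sum t_n<\infty$ and that $x_n$ converges to a point $p$. Put $s_n:=\sum_{k\ge n}t_k$. The vector $(p-x_n)/s_n$ is a weighted average of the $u_k$ with $k\ge n$. Let $a$ be a cluster point of these averages. All cluster points of $\{u_k\}$ are inward normals at $p$ by (i), so $a$ is one too. Also $\ip{a}{z-p}\ge r$, so $a\ne0$. But $\ip{a}{x_n-p}/s_n\ge0$ for all $n$, which gives $-\|a\|^2\ge0$, a contradiction.

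(iv) Since $\ell_{n+1}(x)=\ip{u_{n+1}}{x-x_n}$, the first assertion follows from (i). Note that $x_n\notin C$, so $x_n\neq z_n$. We have
\[
\ip{u_n}{x_n-z_n}=-\ell_n(z_n)<0,\qquad \ip{u}{x_n-z_n}=\ip{u}{x_n-p}\ge0.
\]
Dividing by $\|x_n-z_n\|$ and passing to the limit proves orthogonality to $u$. The same argument with $\ell_{n+1}$ applies to $u'$.
\end{proof}

\begin{them}\label{safe}
A closed convex set $D\subset\R^m$ with nonempty interior is safe in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $m\le2$;
\item[\rm(b)] no boundary point has two orthonormal inward normals, as happens when $\bd D$ is smooth;
\item[\rm(c)] $D$ is strictly convex;
\item[\rm(d)] the recession cone of $D$ has nonempty interior, as happens when $D$ is a cone;
\item[\rm(e)] $m=3$ and $D$ is a polytope whose dihedral angles are all obtuse.
\end{enumerate}
Moreover, whatever $D$ is, a run of an essentially smooth convex function $f$ cannot fail if $\Omega$ is bounded and the restriction of $f$ to $\Omega$ is continuous and strictly convex.
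\end{them}

\begin{proof}
Suppose that a run fails. Proposition \ref{structure}(iv) with $z_n=p$ yields three orthonormal vectors $u,u',w$, where $u,u'$ are inward normals at $p$ and $w$ lies in the tangent cone of $D$ at $p$. This excludes (a) and (b). In case (e), $p+\varepsilon w\in D$ for small $\varepsilon>0$. The segment $[p,p+\varepsilon w]$ lies in two orthogonal supporting planes, so it is part of an edge with dihedral angle at most $\pi/2$. This excludes (e).

By Proposition \ref{structure}(ii) and (iii), some subsequence of the segments $[x_n,x_{n+1}]$ converges to a nondegenerate segment in $\bd D$. This excludes (c). If $f$ is continuous on $\Omega$, it is constant on that segment, which proves the last assertion.

In case (d), let the recession cone contain the closed ball of radius $r>0$ about $e$. Every unit inward normal $u$ satisfies $\ip ue\ge r$. Hence $\ip{x_{n+1}-x_n}{e}\ge rt_n/2$ for large $n$. Since the run is bounded, $t_n\to0$, contrary to Proposition \ref{structure}(iii).
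\end{proof}

We turn to counterexamples. The next definition lists the data from which we build them. Its second condition is a strict form of the usual convex interpolation inequalities (cf.\ \cite{THG}).

\begin{defi}
Let $D$ be a polytope. Consider points $x_n\in\inte D$, nonzero vectors $g_n$ and numbers $f_n>0$, for $n\ge0$, and put $A_n(x):=f_n+\ip{g_n}{x-x_n}$. The sequence $\{(x_n,g_n,f_n)\}$ is \emph{admissible} in $D$ if
\begin{enumerate}
\item[(A1)] $x_{n+1}-x_n$ is a negative multiple of $g_n$, and $\ip{g_n}{g_{n+1}}=0$;
\item[(A2)] $A_k(x_n)<f_n$ for $k\ne n$, and $\limsup_{n}A_k(x_n)<0$ for each $k$;
\item[(A3)] $\|g_n\|\to\infty$ and $\max_DA_n\to0$.
\end{enumerate}
We write $\mathcal E(D)$ for the class of essentially smooth convex functions with domain $D$ that are continuous on $D$ and $C^\infty$ on $\inte D$. Those with positive definite Hessian throughout $\inte D$ form the class $\mathcal L(D)$, and they are Legendre functions.
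\end{defi}

\begin{pro}\label{interp}
Let $\{(x_n,g_n,f_n)\}$ be admissible in a polytope $D$.
\begin{enumerate}
\item[\rm(i)] There is $f\in\mathcal L(D)$ whose only run from $x_0$ is $\{x_n\}$, and this run fails.
\item[\rm(ii)] There is a function in $\mathcal E(D)$ whose runs fail from all points of a nonempty open set.
\end{enumerate}
\end{pro}

\begin{proof}
(i) Write $D=\{x:\varphi_i(x)\ge0,\ i=1,\dots,N\}$ with nonconstant affine $\varphi_i$, and put
\[
\Phi:=-(\varphi_1\cdots\varphi_N)^{1/(2N)}.
\]
This function is continuous on $D$, zero on $\bd D$ and negative inside. At an interior point, for $e\ne0$ and $r_i:=\ip{\nabla\varphi_i}{e}/\varphi_i$,
\[
\ip{\nabla^2\Phi\, e}{e}=|\Phi|\Big(\frac{\sum r_i^2}{2N}-\frac{(\sum r_i)^2}{4N^2}\Big)\ge\frac{|\Phi|}{4N}\sum r_i^2>0.
\]
For $z\in\bd D$, $y\in\inte D$ and $0<t\le1$ we have $\Phi(z+t(y-z))\le\sqrt t\,\Phi(y)$. So $\Phi$ satisfies \eqref{slope}.

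For $x\in D$ we have $A_n(x)\le\max_DA_n-\|g_n\|\,d(x,\bd D)$. By (A3), it follows that $f_n\to0$, that $d(x_n,\bd D)\to0$, and that $A_n\to-\infty$ uniformly on compact subsets of $\inte D$. Together with (A2), this allows us to choose $\eta_n>0$ with
\begin{equation}\label{eta}
4\eta_n<\min\Big\{f_n,\ \inf_{k\ne n}\big(f_n-A_k(x_n)\big),\ \inf_{k\ne n}\big(f_k-A_n(x_k)\big)\Big\}.
\end{equation}
Put $R_n(x):=\Phi(x)-\Phi(x_n)-\ip{\nabla\Phi(x_n)}{x-x_n}$ and $B_n:=A_n+\delta_nR_n$, where $\delta_n>0$ is so small that $0\le B_n-A_n\le\eta_n$ on $D$.

We glue these functions by a countable version of the regularized maximum (cf.\ \cite[Chapter I, \S5]{De}). Let $\xi_0,\xi_1,\dots$ be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. Define
\[
F_\xi(x):=\max\Big\{\Phi(x),\ \sup_n\big(B_n(x)+\eta_n\xi_n\big)\Big\},\qquad f(x):=\mathbb E\,F_\xi(x)\qquad(x\in D),
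\]
and $f:=+\infty$ outside $D$. The function $f$ is convex.

\emph{Continuity.} Let $\varepsilon>0$. For large $n$ we have $B_n+\eta_n\le\Phi+\varepsilon$ on $D$. Indeed, this holds where $\Phi\ge-\varepsilon/2$ because $\max_DA_n\to0$ and $\eta_n\to0$, and it holds elsewhere because $A_n\to-\infty$ uniformly there. Thus the finite maxima converge to $F_\xi$ uniformly in $x$ and $\xi$, and $f$ is continuous on $D$.

\emph{Smoothness.} On a small ball about an interior point, only finitely many functions $B_0,\dots,B_r$ can contribute to $F_\xi$. There $f=\Phi+\Psi(B_0-\Phi,\dots,B_r-\Phi)$, where $\Psi$ is the convolution of $\max\{0,s_0,\dots,s_r\}$ with a $C^\infty$ density. So $f$ is $C^\infty$ on $\inte D$. On the ball, the functions $\Phi,B_0,\dots,B_r$ have a common modulus of strong convexity. Maxima and expectations preserve it, so $\nabla^2f$ is positive definite.

\emph{Boundary behaviour.} Fix $\xi$, $z\in\bd D$ and $y\in\inte D$, and put $z_t:=z+t(y-z)$. Let $P$ be $\Phi$ or one of the functions $B_n+\eta_n\xi_n$. Since $P$ is convex and $P(z)\le F_\xi(z)$,
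\[
\frac{P(z_t)-F_\xi(z)}t\le\min\Big\{\frac{P(z_t)-P(z)}t,\ P(y)-F_\xi(z)\Big\}.
\]
The first bound tends to $-\infty$ as $t\downarrow0$ for each $P$. The second does not depend on $t$ and tends to $-\infty$ as $n\to\infty$. Hence $(F_\xi(z_t)-F_\xi(z))/t$ decreases to $-\infty$ as $t\downarrow0$. By monotone convergence $f$ satisfies \eqref{slope}. So $\partial f$ is empty on $\bd D$, and $f\in\mathcal L(D)$.

\emph{The run.} By \eqref{eta}, $B_n(x_n)-\eta_n$ exceeds $\Phi(x_n)$ and every $B_k(x_n)+\eta_k$ with $k\neq n$. Therefore $f=B_n$ near $x_n$, and so $f(x_n)=f_n$ and $\nabla f(x_n)=g_n$. By (A1) and strict convexity, $\{x_n\}$ is the only run from $x_0$. A cluster point $p$ lies in $\bd D$ and satisfies $f(p)=\lim f_n$. Since $\partial f(p)=\emptyset$, it is not a minimizer, and the run fails.

(ii) We add one term at the beginning of the sequence. Take $t>0$ with $x_{-1}:=x_0-t(x_2-x_1)\in\inte D$, take $f_{-1}>\sup_{k\ge0}\max_DA_k$, and put $g_{-1}:=Gg_1$ with $G>0$. By (i) and Proposition \ref{structure}(i), or directly by (A2) and the decrease of $f_k$, we have $\ip{g_1}{x_k-x_0}=\ip{g_1}{x_k-x_1}\le0$ for all $k\ge0$. Thus $\ip{g_1}{x_k-x_{-1}}\le t\ip{g_1}{x_2-x_1}<0$, and the longer sequence is admissible when $G$ is large.

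Repeat the construction with two changes. For $n=-1,0$, replace $R_n$ by $\psi\circ R_n$, where $\psi$ is $C^\infty$, convex and nondecreasing, vanishes near $0$, and has positive derivative at $\min_{\bd D}R_n$. Next, write $g_0=\theta(x_0-x_1)$ with $\theta>0$, and add to $B_0$ a $C^\infty$ convex function that equals $\frac\theta2\|x-x_0\|^2$ near $x_0$. Taking it radial, with linear growth outside a very small ball, we keep $0\le B_0-A_0\le\eta_0$. The proof of (i) gives $f\in\mathcal E(D)$ with
\[
\nabla f(x)=Gg_1\ \text{ near }x_{-1},\qquad \nabla f(x)=\theta(x-x_1)\ \text{ near }x_0.
\]
The hyperplane $\Pi:=x_1+g_1^\perp$ contains $x_0$. From any point near $x_{-1}$, the search ray meets $\Pi$ orthogonally at a point near $x_0$. The gradient there is parallel to $\Pi$, so this point is the next iterate. The second ray lies in $\Pi$ and passes through $x_1$, where the gradient is $g_1$, so the second iterate is $x_1$. Both line minimizers are unique, since $f$ is strictly convex near $x_0$ and $x_1$. The run then follows $x_2,x_3,\dots$ and fails.
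\end{proof}

\begin{rem}\label{lift}
Let $L$ be an affine subspace that meets $\inte D$, and suppose that the orthogonal projection onto $L$ maps $D$ into $D$. Then a sequence admissible in $D\cap L$, relative to $L$, is admissible in $D$. Indeed, the relative interior of $D\cap L$ lies in $\inte D$, and $\max_DA_n=\max_{D\cap L}A_n$.
\end{rem}

On cubes and $\ell^1$ balls, the iterates can be written down explicitly.

\begin{them}\label{cube}
There is an admissible sequence in the cube $[-1,1]^m$ for every $m\ge3$, and in the $\ell^1$ ball of $\R^m$ for every $m\ge4$.
\end{them}

\begin{proof}
By Remark \ref{lift}, applied to coordinate subspaces, it suffices to treat $m=3$ and $m=4$ respectively. Identify $\R^2$ with $\mathbb C$ and put $S:=\{z:|\re z|+|\im z|\le1\}$. Up to similarity, the cube is $D=S\times[-2^{-1/2},2^{-1/2}]$. Since $|s|+|t|=\max\{|s+t|,|s-t|\}$, the $\ell^1$ ball of $\R^4$ is similar to
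\[
D=\big\{(z,\omega)\in\mathbb C^2:\ \max\{|\re z|,|\re\omega|\}+\max\{|\im z|,|\im\omega|\}\le1\big\}.
\]
In both cases put
\begin{equation}\label{spiral}
x_n:=\big(i^n(1-(a-ib)4^{-n}),\ \lambda^n\big),\qquad
(a,b,\lambda):=\begin{cases}(\frac29,\,0,\,\frac12)&\text{for the cube},\\[2pt] (\frac5{16},\,\frac3{16},\,\frac i2)&\text{for the $\ell^1$ ball}.\end{cases}
\end{equation}
We use only indices $n\ge N$, with $N$ large. Since $a>|b|$, these points lie in $\inte D$. The steps are
\[
s_n:=x_{n+1}-x_n=\Big(i^n\big(i-1+(a-ib)(1-\tfrac i4)4^{-n}\big),\ (\lambda-1)\lambda^n\Big),
\]
and direct expansion gives
\[
\ip{s_n}{s_{n+1}}=4^{-n}\Big(\tfrac3{16}(5b-3a)+|\lambda-1|^2\re\lambda\Big)=0.
\]

Put $L_n(x):=\ip{s_n}{x-x_n}$, so that $L_n(x_n)=L_n(x_{n-1})=0$. Uniformly for $(z,\omega)\in D$,
\begin{equation}\label{Ln}
L_n(z,\omega)=\ip{i^n(i-1)}{z-i^n}+O(2^{-n}).
\end{equation}
The main term is nonnegative because $z\in S$. It equals $2$ at $z=i^{n+1}$ and $z=i^{n+2}$. Hence $L_n(x_k)\ge1$ when $k\equiv n+1$ or $k\equiv n+2\pmod 4$.

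Now let $l\in\{n-1,n\}$, let $k\equiv l\pmod4$ with $k\ne l$, and put $\rho:=2^{l-k}$. Then $x_k-x_l=\big(i^l(a-ib)4^{-l}(1-\rho^2),\ \lambda^l(\rho-1)\big)$, and so
\[
L_n(x_k)=\ip{s_n}{x_k-x_l}=4^{-l}(\rho-1)\big(P(\rho+1)-Q\big),
\]
where $P$ and $Q$ do not depend on $k$ and satisfy
\[
(P,Q)=\begin{cases}\big(a+b+O(4^{-n}),\ 1-\re\lambda\big)&\text{if }l=n,\\[2pt] \big(a-b+O(4^{-n}),\ \frac14\big)&\text{if }l=n-1.\end{cases}
\]
The limits of $Q/P$ are $9/4$ and $9/8$ for the cube, and both are $2$ for the $\ell^1$ ball. They lie strictly between $17/16$ and $17$, while $\rho\le1/16$ or $\rho\ge16$. Therefore there is $c>0$ such that
\[
L_n(x_k)\ge c\,4^{-n}\qquad\text{for all }n,k\ge N\text{ with }k\notin\{n-1,n\}.
\]

Take $g_n:=-ns_n$ and $f_n:=8^{-n}$, so that $A_n=8^{-n}-nL_n$. Condition (A1) holds. We have $A_n(x_{n-1})=f_n<f_{n-1}$, and $A_n(x_k)\le8^{-n}-cn4^{-n}<0$ for $k\notin\{n-1,n\}$. This is (A2). Finally $\|s_n\|\to\sqrt2$, and $0<\max_DA_n=O(n2^{-n})$ by \eqref{Ln}. This is (A3).
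\end{proof}

In \eqref{spiral} the limiting polygon is a square, so consecutive long steps can be orthogonal. On a tetrahedron we need a polygon with other angles. The run will turn each of its corners by a large number of very short steps.

\begin{defi}
Let $D\subset\R^3$ be a polytope. A \emph{belt} of $D$ is a periodic sequence of points $p_j$, edges $E_j$, facets $F_j$, unit vectors $w_j$ parallel to $E_j$, and affine functions $h_j$, such that
\begin{enumerate}
\item[(B1)] $p_j$ lies in the relative interior of $E_j$, and the dihedral angle $\alpha_j$ at $E_j$ is acute;
\item[(B2)] $F_{j-1}$ and $F_j$ are the two facets containing $E_j$, and $p_{j+1}-p_j$ is nonzero and orthogonal to $E_j$;
\item[(B3)] $h_j$ vanishes at $p_j$ and $p_{j+1}$, is negative at $p_j+w_j$ and $p_{j+1}+w_{j+1}$, and is nonnegative at every $p_i$ that lies in $F_j$.
\end{enumerate}
\end{defi}

Thus a belt is a closed polygon on $\bd D$ that crosses only acute edges and leaves each of them at a right angle. Condition (B3) says that the vectors $w_j$ point to one side of the polygon, and that in each facet this side contains no point $p_i$.

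\begin{them}\label{belt}
For every belt of a polytope $D\subset\R^3$, there is an admissible sequence in $D$ such that the cluster points of $\{x_n\}$ are exactly the points $p_j$.
\end{them}

\begin{proof}
Fix $o\in\inte D$ and a small $d_0>0$. For $j\ge0$ put
\[
d_{j+1}:=d_j^4,\qquad y_j:=p_j+d_jw_j+d_j^3(o-p_j),\qquad e_j:=y_{j+1}-y_j.
\]
The constants $c>0$ below, and those implied by $O(\cdot)$ and $\asymp$, depend only on $D$, $o$ and the belt. We have $y_j\in\inte D$ and $d(y_j,\bd D)\ge cd_j^3$. Define the open convex cone
\[
K_j:=\Big\{a\in\R^3:\ \inf_{i\ne j}\ip{a}{y_i-y_j}>0\Big\}.
\]

\emph{Step 1: $e_j\in K_j$.} Put $\bar e:=p_{j+1}-p_j$. Since $\alpha_j$ is acute, $\ip{\bar e}{x-p_j}$ vanishes on $E_j$ and is positive on $D\setminus E_j$. We have $e_j=\bar e-d_jw_j+O(d_j^3)$. For $i<j$ this gives
\[
\ip{e_j}{y_i-y_j}\ge cd_i^3-O(d_j)\ge\tfrac c2d_{j-1}^3.
\]
If $p_i\notin E_j$, then $\ip{e_j}{p_i-y_j}\ge c$. If $p_i\in E_j$, then $p_i=p_j-sw_j$ with $s\ge0$ by (B3), and
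\[
\ip{e_j}{p_i-y_j}=(s+d_j)\big(d_j+O(d_j^3)\big)+O(d_j^3)\ge d_j^2/2.
\]
Since $y_i=p_i+O(d_j^4)$ for $i>j$, the claim follows.

\emph{Step 2: a plane through $y_j$ and $y_{j+1}$.} Let $\bar\nu_j$ be the unit inward normal of $F_j$. We find a unit vector $\nu_j=\bar\nu_j+O(d_j^2)$ such that
\begin{equation}\label{nu}
\ip{\nu_j}{e_j}=0,\qquad \inf_{i\notin\{j,j+1\}}\ip{\nu_j}{y_i-y_j}>0.
\end{equation}
Put $H(x):=\ip{\bar\nu_j}{x-p_j}$. For $i=j,j+1$ we have $H(y_i)\asymp d_i^3$ and $-h_j(y_i)\asymp d_i$. Hence the affine function $M:=H+\tau h_j+\sigma$ vanishes at $y_j$ and $y_{j+1}$ for
\[
\tau=\frac{H(y_j)-H(y_{j+1})}{h_j(y_{j+1})-h_j(y_j)}\asymp d_j^2,\qquad
\sigma=-\tau h_j(y_{j+1})-H(y_{j+1})\asymp d_j^6.
\]
For $i<j$ we have $M(y_i)\ge cd_i^3-O(d_j^2)>0$. Also $M(p_i)\ge\sigma$ if $p_i\in F_j$, by (B3), and $M(p_i)\ge c$ otherwise. Since $y_i=p_i+O(d_j^{16})$ for $i\ge j+2$, we get $M(y_i)\ge\sigma/2$ for these $i$. Take $\nu_j:=\nabla M/\|\nabla M\|$.

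\emph{Step 3: turning the corner.} Let $j\ge1$. We join $\nu_{j-1}$ to $\nu_j$ by a finite chain of unit vectors in which consecutive members are orthogonal and all intermediate members lie in $K_j$.

The angle between $\nu_{j-1}$ and $\nu_j$ is $\pi/2+2\beta$, where $2\beta=\pi/2-\alpha_j+O(d_{j-1})>0$. Let $a(\theta)$, $0\le\theta\le\pi/2+2\beta$, be the arc of great circle from $\nu_{j-1}$ to $\nu_j$, parametrized by length. By \eqref{nu}, all points of the arc except its ends lie in $K_j$. Let $\omega$ be a unit normal to the plane of the arc, with $\ip{\omega}{y_{j-1}-y_j}\ge0$.

Take a large even integer $r$ and put $\delta:=\beta/r$. For $0\le k\le r$, let $a_k:=a(k\delta)$ if $k$ is even, and let $a_k$ be the normalization of $a(k\delta)+\sqrt\delta\,\omega$ if $k$ is odd. Then
\[
a_k\times a_{k+1}=\pm\sqrt\delta\,a(k\delta+\pi/2)+O(\delta).
\]
So for $k<r$ there is a unit vector $b_k=a(k\delta+\pi/2)+O(\sqrt\delta)$ orthogonal to $a_k$ and $a_{k+1}$.

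For large $r$, every $b_k$ lies in $K_j$, because the compact arc $a([\pi/2,\pi/2+\beta])$ does. The vectors $a_1,\dots,a_r$ also lie in $K_j$. Indeed, $\ip{a_k}{y_{j-1}-y_j}>0$ for $k\ge1$ by the choice of $\omega$. For $i\notin\{j-1,j\}$ and $\theta\in[0,\beta]$, the numbers $\ip{a(\theta)}{y_i-y_j}$ have a positive lower bound by \eqref{nu}, and this survives a perturbation of size $\sqrt\delta$.

We have obtained a chain $a_0,b_0,a_1,\dots,a_r$ from $\nu_{j-1}$ to $a(\beta)$. The same construction from the other end of the arc, with $y_{j+1}$ in place of $y_{j-1}$, gives a chain from $\nu_j$ to $a(\pi/2+\beta)$. Since $a(\beta)$ and $a(\pi/2+\beta)$ are orthogonal, the first chain followed by the reverse of the second is the chain we wanted. We take $r$ so large that also $\sqrt\delta\le d_{j-1}$.

\emph{Step 4: the gradients.} The $j$th \emph{group} consists of this chain, whose members we call \emph{short}, followed by the \emph{long} direction $e_j/\|e_j\|$. List the members of the groups $j=1,2,\dots$ in order as $u_0,u_1,\dots$, and let $j(n)$ be the group of $u_n$. Consecutive directions are orthogonal, since the passage between groups reads $\nu_j,\ e_j/\|e_j\|,\ \nu_j$. Every direction in group $j$ is within $O(d_{j-1})$ of an inward normal at $p_j$. Therefore
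\begin{equation}\label{depth}
\ip{u_n}{x-y_{j(n)}}\ge-O(d_{j(n)-1})\qquad\forall x\in D.
\end{equation}

Each member of group $j$ is within $O(d_{j-1})$ of the arc $a([0,2\beta])$ or of the arc $a([\pi/2,\pi/2+2\beta])$. We say that it has \emph{type} $0$ or $1$ accordingly. The long direction is $a(2\beta)+O(d_{j-1})$ and has type $0$. The angular distance between the two arcs is $\alpha_j+O(d_{j-1})$. So there is $\kappa>1$, independent of $j$, such that two members of a group with different types have inner product less than $1/\kappa$. Put
\[
G_n:=\Big(1+\frac1{n+1}\Big)\kappa^{\,j(n)+\operatorname{type}(n)},\qquad g_n:=-G_nu_n.
\]
Then $G_n\to\infty$. Let $I_n$ be the finite set of indices $k>n$ that belong to group $j(n)$ or come first in group $j(n)+1$. The first member of group $j+1$ is $\nu_j$, and it carries the same power of $\kappa$ as a member of type $1$ of group $j$. It follows that $G_k\ip{u_k}{u_n}<G_n$ for all $k\in I_n$. Choose $\gamma_n$ with
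\begin{equation}\label{gamma}
0<\gamma_n<G_n,\qquad G_k\ip{u_k}{u_n}<\gamma_n\quad\forall k\in I_n.
\end{equation}

\emph{Step 5: the points and the values.} Let $\chi_l:=1$ if $u_l$ is short and $\chi_l:=0$ if it is long. For small numbers $\varepsilon_l>0$, put
\[
x_n:=y_{j(n)}-\sum_{l\ge n}\chi_l\varepsilon_lu_l,\qquad f_n:=\sum_{l\ge n}\gamma_l\varepsilon_l.
\]
The difference $x_{n+1}-x_n$ is $\varepsilon_nu_n$ if $u_n$ is short and $e_{j(n)}$ if it is long. So (A1) holds. For $n<k$, put
\[
P_{nk}:=\ip{u_n}{y_{j(k)}-y_{j(n)}},\qquad Q_{nk}:=\ip{u_k}{y_{j(n)}-y_{j(k)}}.
\]
Then
\begin{align}
f_k-A_n(x_k)&=G_nP_{nk}+\sum_{l=n}^{k-1}\varepsilon_l\big(\chi_lG_n\ip{u_n}{u_l}-\gamma_l\big),\label{fw}\\
f_n-A_k(x_n)&=G_kQ_{nk}+\sum_{l=n}^{k-1}\varepsilon_l\big(\gamma_l-\chi_lG_k\ip{u_k}{u_l}\big).\label{bw}
\end{align}
By Steps 1--3, $P_{nk}$ and $Q_{nk}$ are nonnegative. For fixed $n$, $P_{nk}$ vanishes for finitely many $k$ at most, and only if $u_n$ is short, while $Q_{nk}$ vanishes only if $k\in I_n$. The nonzero values among $P_{nk}$ and $Q_{nk}$, $k>n$, have a lower bound $\mu_n>0$. For $P_{nk}$ this follows from \eqref{nu} and the definition of $K_j$. For $Q_{nk}$ it follows from \eqref{depth}, which gives $\liminf_kQ_{nk}\ge d(y_{j(n)},\bd D)>0$.

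Put $T_n:=\sum_{l\ge n}(1+\gamma_l)\varepsilon_l$. By choosing the $\varepsilon_l$ recursively, we can make each $T_n$ smaller than any prescribed positive number that depends on $\varepsilon_0,\dots,\varepsilon_{n-1}$. We impose the following bounds.

First, we require $T_n<d(y_{j(n)},\bd D)$ and $G_nT_n<1/(n+1)$. Then $x_n\in\inte D$, and the cluster points of $\{x_n\}$ are the $p_j$. Condition (A3) follows from \eqref{depth}, because $\kappa^jd_{j-1}\to0$.

Second, we require $T_n<\mu_n/2$. Since all $G_n\ge1$, the right side of \eqref{fw} is then at least $G_n\mu_n/2$ when $P_{nk}>0$, and that of \eqref{bw} is positive when $Q_{nk}>0$. As $f_k\to0$, this also gives $\limsup_kA_n(x_k)<0$.

Third, consider the finitely many $k$ with $P_{nk}=0$ or $Q_{nk}=0$. By \eqref{gamma}, the term $l=n$ of the corresponding sum is a positive multiple of $\varepsilon_n$. We require $T_{n+1}$ to be so small that this term exceeds the absolute value of the rest of the sum. Then \eqref{fw} and \eqref{bw} are positive for all $n<k$, and (A2) holds.
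\end{proof}

Under a nondegeneracy condition on $D$, belts account for all failures away from the vertices.

\begin{them}\label{converse}
Let $D\subset\R^3$ be a polytope with no right dihedral angle and with no facet having two parallel edges. Let $\Gamma$ be a set containing no vertex of $D$. The following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\Gamma$ is the set of points $p_j$ of a belt of $D$;
\item[\rm(b)] $\Gamma$ is the cluster set of a failing run of a function in $\mathcal L(D)$;
\item[\rm(c)] $\Gamma$ is the cluster set of a failing run of an essentially smooth convex function whose domain has closure $D$.
\end{enumerate}
\end{them}

\begin{proof}
Theorem \ref{belt} and Proposition \ref{interp} show that (a) implies (b), and (b) clearly implies (c). Assume (c), and use the notation of Proposition \ref{structure}.

\emph{The cluster set is finite.} Let $p\in\Gamma$, and take $u,u'$ as in Proposition \ref{structure}(iv). Since $p$ has two orthonormal inward normals and is not a vertex, it lies in the relative interior of an edge $E$. The dihedral angle at $E$ is at most $\pi/2$, hence acute, and $u,u'$ span the plane orthogonal to $E$. Suppose that $p$ lies strictly between two other points of $\Gamma\cap E$. Along the subsequence, the orthogonal projections $z_n$ of $x_n$ onto $E$ then eventually lie in $C$. The vectors $x_n-z_n$ lie in the span of $u$ and $u'$, which contradicts (iv). So each edge contains at most two points of $\Gamma$.

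\emph{The side of approach.} Let $\pi_n$ be a point of $\Gamma$ nearest to $x_n$, so that $x_n-\pi_n\to0$. By (iv) with $z_n=p$, there are unit vectors $\omega_n$, parallel to the edge containing $\pi_n$, such that
\begin{equation}\label{side}
\frac{x_n-\pi_n}{\|x_n-\pi_n\|}-\omega_n\to0,\qquad \ip{u_n}{\omega_n}\to0.
\end{equation}
For large $n$, the equality $\pi_{n+1}=\pi_n$ implies $\omega_{n+1}=\omega_n$. Otherwise $x_{n+1}-x_n$ would be nearly parallel to $\omega_n$, contrary to \eqref{side}.

By Proposition \ref{structure}(iii), $\pi_{n+1}\ne\pi_n$ for infinitely many indices $n=k_0<k_1<\cdots$. Put $p_j:=\pi_{k_j}$ and $w_j:=\omega_{k_j}$, and let $E_j$ be the edge containing $p_j$. After discarding finitely many terms, we have $\pi_{k_j+1}=p_{j+1}$ and $\omega_{k_j+1}=w_{j+1}$, and each value of $(p_j,p_{j+1},w_j,w_{j+1})$ that occurs does so infinitely often. Limits below are taken along the indices $n=k_j$ that belong to one such value.

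By Proposition \ref{structure}(ii) and (iv), the segment $[p_j,p_{j+1}]$ lies in a facet $F_j$ and is orthogonal to $E_j$. It joins the relative interiors of two different edges of $F_j$. So it crosses the relative interior of $F_j$, and its line meets $F_j$ in this segment only.

\emph{Condition} (B3). Any limit of $\ell_{n+1}$ is nonnegative on $D$ and vanishes on $[p_j,p_{j+1}]$. Hence $u_{n+1}$ tends to the unit inward normal of $F_j$. Let $x'$ and $x''$ be the orthogonal projections of $x_n$ and $x_{n+1}$ onto the plane of $F_j$. For large $n$ they lie in $F_j$, because the dihedral angles at $E_j$ and $E_{j+1}$ are acute. Since $\ell_{n+1}$ vanishes at the interior points $x_n$ and $x_{n+1}$, it is negative at $x'$ and $x''$. Thus $[x',x'']$ is disjoint from $C$, which contains the convex hull of $\Gamma$.

Let $h_j$ be the affine function that vanishes on $[p_j,p_{j+1}]$, is constant in the direction normal to $F_j$, and equals $-1$ at $p_j+w_j$. It is nonzero at $p_{j+1}+w_{j+1}$. By \eqref{side}, for large $n$ we have $h_j(x')<0$, and $h_j(x'')$ has the sign of $h_j(p_{j+1}+w_{j+1})$. If this sign were positive, $[x',x'']$ would meet $[p_j,p_{j+1}]$. So it is negative. Suppose next that $h_j(p)<0$ for some $p\in\Gamma\cap F_j$. The midpoint of $[x',x'']$ tends to the midpoint of $[p_j,p_{j+1}]$ from the side where $h_j<0$. It therefore eventually lies in the triangle with vertices $p,p_j,p_{j+1}$, which is impossible. This proves (B3).

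\emph{Consecutive facets differ.} Suppose that $F_{j-1}=F_j$. Choose orthonormal coordinates $(X,Y)$ in this facet with $p_j=(0,0)$, $w_j=(1,0)$ and $p_{j+1}=(0,s)$, where $s>0$. Then $p_{j-1}=(a,b)$ with $b>0$. On this plane, $h_j$ and $h_{j-1}$ are positive multiples of $-X$ and $aY-bX$. The inequalities $h_j(p_{j-1})\ge0$ and $h_{j-1}(p_{j+1})\ge0$ give $a=0$. So the two edges $E_{j-1}$ and $E_j$ of this facet are both orthogonal to $p_j-p_{j-1}$. They are then parallel, contrary to the hypothesis. This completes (B2).

Finally, the triple $(p_j,F_j,w_j)$ determines $h_j$ and the next triple, and it takes finitely many values. So the sequence is eventually periodic. Its periodic part is a belt, and it visits every point of $\Gamma$.
\end{proof}

We can now settle the domains listed in the introduction. Cones are covered by Theorem \ref{safe}(d).

\begin{them}\label{main}
\begin{enumerate}
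\item[\rm(i)] The probability simplex of dimension $m$ is safe if and only if $m\le2$.
\item[\rm(ii)] For $1\le p\le\infty$, the $\ell^p$ ball of $\R^m$ is unsafe if and only if $p=\infty$ and $m\ge3$, or $p=1$ and $m\ge4$.
\item[\rm(iii)] Every tetrahedron whose dihedral angles are all acute is unsafe.
\end{enumerate}
On each of these unsafe sets $D$, some $f\in\mathcal L(D)$ has a failing run with $\|\nabla f(x_n)\|\to\infty$ and with no stationary cluster point. Some function in $\mathcal E(D)$ has such runs from all points of a nonempty open set.
\end{them}

\begin{proof}
The safe cases follow from Theorem \ref{safe}. Indeed, $\ell^p$ balls are strictly convex for $1<p<\infty$, and the dihedral angle $\arccos(-1/3)$ of the regular octahedron is obtuse. In the other cases it suffices to find an admissible sequence. Proposition \ref{interp} then gives the failing runs, and by Proposition \ref{structure}(i) their cluster points lie in $\bd D$, where $\partial f$ is empty. Theorem \ref{cube} thus completes (ii).

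For (iii), denote the vertices by $v_j$, with indices modulo $4$. Put $E_j:=[v_j,v_{j+1}]$, and let $F_j$ be the triangle with vertices $v_j,v_{j+1},v_{j+2}$. These triangles are acute. Indeed, by the spherical law of cosines, the cosine of a face angle is $(\cos\alpha+\cos\alpha'\cos\alpha'')/(\sin\alpha'\sin\alpha'')$, where $\alpha,\alpha',\alpha''$ are the dihedral angles at that vertex in a suitable order.

Hence the orthogonal projection $P_j$ of $E_{j+1}$ onto the line of $E_j$ fixes $v_{j+1}$ and sends all other points into the relative interior of $E_j$. The map $P_0P_1P_2P_3$ of $E_0$ into itself has a fixed point. This yields points $p_j\in E_j$, of period four, with $p_j=P_j(p_{j+1})$. The range of $P_{j+1}$ omits $v_{j+1}$, so $p_{j+1}\ne v_{j+1}$, and $p_j$ lies in the relative interior of $E_j$. Thus (B1) and (B2) hold. Let $w_j$ point toward the endpoint of $E_j$ with even index. Then $w_j$ and $w_{j+1}$ point to the same side of $[p_j,p_{j+1}]$ in $F_j$, and $F_j$ contains no other point $p_i$. So (B3) holds, and Theorem \ref{belt} applies.

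For (i), let $m\ge3$. Let $v_1,v_2,v_3$ be the first three unit vectors of $\R^{m+1}$, and let $v_4$ be the average of the others. Their affine hull $L$ contains the center $o$ of the simplex $D$. On $D$, the orthogonal projection onto $L$ averages the last $m-2$ coordinates, so it maps $D$ into $D$. The section $D\cap L$ is the tetrahedron with vertices $v_1,\dots,v_4$. The inward normals of its facets are the vectors $v_i-o$, and $\ip{v_i-o}{v_k-o}=-1/(m+1)$ for $i\ne k$. So its dihedral angles are acute. By the proof of (iii) it contains an admissible sequence, and Remark \ref{lift} finishes the proof.
\end{proof}

\begin{rem}
The last assertion of Theorem \ref{safe} covers, for example, the sum of a smooth convex function and a positive multiple of $\sum_i x(i)\log x(i)$ on the simplex. Theorem \ref{main} shows that strict convexity in that assertion is needed on the boundary as well. A positive definite Hessian throughout the interior is not enough.
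\end{rem}

\section{Concluding Remarks}

For essentially smooth convex functions with bounded level sets, the interior condition in the theorem of Wei and He can be removed on planar, smooth, strictly convex and conical domains. It cannot be removed in general, even for continuous Legendre functions. The first dimension of failure is three for the cube and the probability simplex, and four for the $\ell^1$ ball.

We have not characterized all safe sets. Theorem \ref{converse} does not treat cluster sets that contain a vertex, or polytopes with a right dihedral angle or parallel edges in a facet, and we have no analogue of it in higher dimensions. Also, our examples with an open set of failing starting points are affine near those points. We have not proved that an open set of failures can occur for a Legendre function.

\end{document}
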